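\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}

\title{\textsf{The Bishop--Phelps Theorems in Constructive Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that one of the two Bishop--Phelps theorems holds in Bishop's constructive analysis and the other does not. Every closed, located, convex subset of a separable Banach space has exact support points densely in its boundary. The density of the norm-attaining functionals, by contrast, is equivalent to LPO, and it has a recursive counterexample in a space isomorphic to Hilbert space.
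\end{abstract}

\section{Introduction}

We work\footnote{MSC Classifications: 03F60, 46S30, 46B20, 03D78. Keywords: constructive, Bishop--Phelps, support point, Ekeland.} in Bishop's constructive mathematics, \textbf{BISH} \cite{BB,bv}; so our logic is intuitionistic, and dependent choice is available. The exception is Section 4, in which a recursive counterexample is verified with classical logic. All linear spaces are real.

Our subject is a pair of results that Bishop proved with Phelps \cite{BP1,BP2} shortly before he turned to constructive mathematics, and from whose proof Ekeland's variational principle \cite{Ek} grew. They are the \textsc{support theorem},

\begin{quote}
The support points of a closed convex subset of a Banach space are dense in its boundary,
\end{quote}

\noindent and the \textsc{subreflexivity theorem},

\begin{quote}
Every bounded linear functional on a Banach space can be approximated in norm by functionals that attain their norms.
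\end{quote}

\noindent Classically, both come from a single quantitative statement \cite{Boll,BrRo}: if a functional almost supports a convex set at a point, then a nearby functional supports it exactly at a nearby point.

The classical proof meets two constructive obstacles. The first is Ekeland's principle. Bridges \cite{Br} has a constructive version of it, but that version needs a locally compact space and has an error term in its conclusion; for continuous functions on complete separable spaces, the exact principle has the strength of arithmetical comprehension \cite{FSY}. The second obstacle is the exact Hahn--Banach theorem, which is equivalent to the omniscience principle LLPO \cite{Ish90} and fails recursively \cite{MNS}. Bishop's own separation theorem \cite[Ch.~7]{BB} yields only approximately supporting hyperplanes. Exact results are known under geometric hypotheses: see Ishihara \cite{Ish89} for uniformly convex spaces with G\^{a}teaux differentiable norm, and Berger and Svindland \cite{BS} for a finite-dimensional supporting hyperplane theorem. We know of no earlier constructive treatment of either Bishop--Phelps theorem in general separable Banach spaces.

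It turns out that the two theorems behave quite differently. The support theorem holds in \textbf{BISH}, with no error term, for every closed, located, convex set in every separable Banach space (Corollary \ref{support}). The set need not be bounded or have an interior point, and nothing is assumed about the norm. The quantitative statement also survives, with the classical constants, provided that we measure the distance between the two functionals on a totally bounded set (Theorem \ref{main}).

That proviso cannot be removed. The subreflexivity theorem is equivalent to LPO, even for one explicit equivalent norm on $\ell^1$ (Theorem \ref{lpo}). In the recursive and intuitionistic varieties of constructive mathematics, no infinite-dimensional separable Banach space is subreflexive under all its equivalent norms (Theorem \ref{allspaces}). Finally, there is a recursive equivalent norm on Hilbert space for which no functional close to a multiple of the first coordinate attains its norm at a recursive point, although classically every functional on that space attains its norm. The same construction shows that the exact Ekeland principle fails recursively for a convex Lipschitz function on Hilbert space with infimum $0$ (Theorem \ref{hilbert}).

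For background we refer to \cite{BB,BR,bv}. Here we fix our terms. Let $X$ be a normed space, with metric $\rho$ and closed unit ball $B$. An inhabited subset $C$ of $X$ is \textsc{located} if $\rho(x,C)$ exists for each $x\in X$. Its \textsc{boundary} is the intersection of the closures of $C$ and of $\{x: x\neq y\text{ for all }y\in C\}$. A linear functional $u$ on $X$

\begin{itemize}
\item[$\blacktriangleright$] has \textsc{bound} $M\ge0$ if $|u(x)|\le M\nm{x}$ for all $x$;

\item[$\blacktriangleright$] is \textsc{normable} if $\nm{u}\equiv\sup u(B)$ exists, or equivalently, if for each $\gamma>0$ there is $b\in B$ with $u(a)\le u(b)+\gamma$ for all $a\in B$;

\item[$\blacktriangleright$] \textsc{supports} $C$ at $x\in C$ if $u(y)\le u(x)$ for all $y\in C$;

\item[$\blacktriangleright$] \textsc{attains its norm} at $x$ if it supports $B$ at $x$;

\item[$\blacktriangleright$] is a \textsc{subgradient} of $f:X\to\R$ at $x$ if $u(y-x)\le f(y)-f(x)$ for all $y$.
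\end{itemize}

\noindent A \textsc{support point} of $C$ is a point at which $C$ is supported by a normable functional of norm $1$. We call $X$ \textsc{subreflexive} if for each normable $u$ and each $\varepsilon>0$ there is a norm-attaining $v$ such that $v-u$ has bound $\varepsilon$. We call $X$ \textsc{infinite-dimensional} if for each finite-dimensional subspace $E$ there is $x$ with $\rho(x,E)>0$. The \textsc{limited principle of omniscience} (LPO) asserts that every binary sequence either has a term equal to $1$ or has all its terms equal to $0$. It implies that every bounded sequence of real numbers has an infimum.

We use two standard results of \textbf{BISH} \cite[Ch.~4]{BB}. \textsc{Baire's theorem} says that in a complete metric space the intersection of a sequence of dense open sets is dense. \textsc{Bishop's lemma} says that if $C$ is complete and located, then for each $x$ there is $y\in C$ such that $x\neq y$ implies $\rho(x,C)>0$.

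\section{Subgradients and the Constructive Support Theorem}

Throughout this section, $X$ is a separable Banach space. Our only source of linear functionals will be the following consequence of Mazur's theorem on generic differentiability \cite{Maz}. The argument is the classical one, and we include it to show that it is constructive.

\begin{proposition}
\label{mazur}Let $G:X\to\R$ be convex, with Lipschitz constant $L$. Then the points at which $G$ has a subgradient with bound $L$ are dense in $X$.
\end{proposition}

\begin{proof}
Write $\Delta(x,a,\tau)=G(x+\tau a)+G(x-\tau a)-2G(x)$, let $(a_k)_{k\ge1}$ be dense in $X$, and consider the open sets
\[
U_{k,n}=\{x\in X:\Delta(x,a_k,\tau)<\tau/n\text{ for some }\tau>0\}\qquad(k,n\ge1).
\]
Choose an integer $N>2Ln\nm{a_k}$. For any $x$ and any $\tau>0$, telescoping gives
\[
\sum_{j=1}^{N}\Delta(x+j\tau a_k,a_k,\tau)\le 2L\tau\nm{a_k}<N\tau/n,
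\]
so $x+j\tau a_k\in U_{k,n}$ for some $j\le N$. Since $\tau$ is arbitrary, $U_{k,n}$ is dense. By Baire's theorem, so is the intersection of these sets.

Let $z$ belong to that intersection, and put $D_\tau(a)=\tau^{-1}(G(z+\tau a)-G(z))$. By convexity,
\[
-D_\tau(-a)\le -D_\sigma(-a)\le D_\sigma(a)\le D_\tau(a)\qquad(0<\sigma\le\tau).
\]
When $a=a_k$, the difference between the outer terms tends to $0$ with $\tau$. Each $D_\tau$ has Lipschitz constant $L$, so the same holds for every $a$. Hence $v(a)\equiv\lim_{\tau\downarrow0}D_\tau(a)$ exists, and $v(-a)=-v(a)$. Being also convex, positively homogeneous and $L$-Lipschitz, $v$ is linear with bound $L$. Finally, $v(a)\le D_1(a)$, so $v$ is a subgradient of $G$ at $z$.
\end{proof}

Call a convex, symmetric set $K$ with $0\in K\subset B$ \textsc{admissible} if every Lipschitz function on $X$ has an infimum on $K$. If $S\subset B$ is totally bounded, then the convex hull of $S\cup-S$ is totally bounded and therefore admissible. If LPO holds, then $B$ itself is admissible, since it is separable.

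The next proposition replaces an approximately supporting functional by one whose error is as small as we please. The idea is that a subgradient of the distance to $C$, at any point, almost supports the \emph{whole} of $C$ at each almost nearest point. So we never have to minimise over $C$; an infimal convolution over an admissible set is enough to keep the new functional near the old one. Truncating the distance from below makes the new functional normable.

\begin{proposition}
\label{step}Let $C\subset X$ be located and convex, $p\in C$, and $\varepsilon\ge0$. Let $u$ be a linear functional with bound $M$, such that $u(y-p)\le\varepsilon$ for all $y\in C$. Let $K$ be admissible, and let $c,\delta>0$. Then there exist $q\in C$ and a normable $v$ such that

\begin{enumerate}
\item[\emph{(i)}] $v(y-q)\le\delta$ for all $y\in C$;
\item[\emph{(ii)}] $\nm{q-p}<\varepsilon/c+\delta$;
\item[\emph{(iii)}] $|v-u|\le c+\delta$ on $K$, and $\nm{v}\le M+c$.
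\end{enumerate}
\end{proposition}

\begin{proof}
Translating $C$, we may take $p=0$. Set
\[
L=M+c,\qquad r=\frac{\varepsilon}{c}+\delta,\qquad t=\frac{c\delta}{4L},\qquad T=1+\frac{(M+L)r}{\delta},
\]
and define
\begin{gather*}
g(x)=L\max\{\rho(x,C),t\},\qquad h(y)=c\nm{y}-u(y),\\
G(z)=\inf\{g(y+z)+h(y):y\in TK\}.
\end{gather*}
The infimum exists because $K$ is admissible. Since $g$, $h$ and $K$ are convex, so is $G$; and $G$ inherits the Lipschitz constant $L$ from $g$. By Proposition \ref{mazur}, $G$ has a subgradient $v$, with bound $L$, at some point $z_0$ with $\nm{z_0}<t$.

Let $\eta>0$, and note that $v$ does not depend on $\eta$. Choose $y_0\in TK$ such that, with $x=y_0+z_0$,
\begin{equation}
g(x)+h(y_0)<G(z_0)+\eta. \label{near}
\end{equation}
For all $w\in X$ and $y\in TK$ we have
\begin{align*}
g(w)+h(y)\ge G(w-y)&\ge G(z_0)+v(w-y-z_0)\\
&>g(x)+h(y_0)-\eta+v(w-x)+v(y_0-y).
\end{align*}
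Taking first $y=y_0$ and then $w=x$, we obtain
\begin{align}
v(w-x)&\le g(w)-g(x)+\eta&&(w\in X),\label{A}\\
v(y_0-y)&\le h(y)-h(y_0)+\eta&&(y\in TK).\label{B}
\end{align}

Let $s=\max\{\rho(x,C),t\}$, choose $q\in C$ with $\nm{x-q}<s+\eta$, and put $b=(x-q)/(s+\eta)\in B$. If $y\in C$ and $a\in B$, then $g(y+sa)\le Ls=g(x)$. So (\ref{A}) gives
\begin{equation}
v(y-q)+sv(a)\le v(x-q)+\eta\le sv(b)+(L+1)\eta. \label{C}
\end{equation}
With $y=q$, this shows that $v(a)\le v(b)+(L+1)\eta/t$ for all $a\in B$. Since $\eta$ is arbitrary, $v$ is normable, and $\nm{v}\le L$.

Now fix $\eta$ with $(L+1)\eta<\min\{\delta,c\delta/2\}$. Taking $a=b$ in (\ref{C}), we obtain (i). Next, $G(z_0)\le g(z_0)+h(0)=Lt$, and
\[
u(y_0)=u(q)+u(x-q)-u(z_0)\le\varepsilon+M(s+\eta+t).
\]
Substituting these estimates in (\ref{near}) gives
\[
cs+c\nm{y_0}<\varepsilon+(L+M)t+(M+1)\eta,
\]
whence
\[
c\left(s+\eta+\nm{y_0}+t\right)<\varepsilon+2Lt+(L+1)\eta<cr.
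\]
Since $\nm{q}\le\nm{q-x}+\nm{y_0}+\nm{z_0}$, this proves (ii). It also shows that $\nm{y_0}<r$. So for each $y\in TK$, by (\ref{B}),
\[
(u-v)(y)\le c\nm{y}+(u-v)(y_0)+\eta\le cT+(M+L)r+\delta=(c+\delta)T.
\]
As $K$ is symmetric, (iii) follows.
\end{proof}

We can now prove our constructive Bishop--Phelps theorem.

\begin{theorem}
\label{main}Let $C$ be a closed, located, convex subset of a separable Banach space $X$. Let $p\in C$, let $\varepsilon\ge0$, and let $u$ be a linear functional with bound $M$, such that
\[
u(y)\le u(p)+\varepsilon\qquad(y\in C).
\]
Let $c,r$ be positive numbers with $\varepsilon<cr$, and let $S$ be a totally bounded subset of $B$. Then there exist $x\in C$ and a normable functional $v$ that supports $C$ at $x$, such that
\[
\nm{x-p}<r,\qquad\nm{v}<M+c,\qquad|v(z)-u(z)|<c\quad(z\in S).
\]
If \emph{LPO} holds, then the same is true with $S=B$.
\end{theorem}

\begin{proof}
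Choose $c_0>0$ and $\theta\in(0,1)$ such that $c_0+5\theta<c$ and $\varepsilon/c_0+5\theta<r$. For $n\ge1$ let $c_n=2^{1-n}\theta$, so that $\sum_{k\ge n}c_k=2c_n$. Let $(a_n)_{n\ge1}$ be dense in $B$, and let $K_0$ be the convex hull of $S\cup-S$. We construct points $p_n\in C$ and normable functionals $u_n$ such that
\begin{equation}
u_n(y-p_n)\le c_n^2\qquad(y\in C,\ n\ge1). \label{D}
\end{equation}
To begin, apply Proposition \ref{step} to $p$, $u$ and $K_0$, with $c_0$ in place of $c$ and with $\delta=c_1^2$. We obtain $p_1,u_1$ satisfying (\ref{D}) and
\begin{equation}
\nm{p_1-p}<\frac{\varepsilon}{c_0}+\theta,\qquad\nm{u_1}\le M+c_0,\qquad|u_1-u|\le c_0+\theta\text{ on }K_0. \label{E}
\end{equation}
Given $p_n$, $u_n$ and $K_{n-1}$, choose $b_n\in B$ with $u_n(b_n)>\nm{u_n}-c_n$, and let $K_n$ be the convex hull of $K_{n-1}\cup\{\pm a_n,\pm b_n\}$. Apply Proposition \ref{step} to $p_n$, $u_n$ and $K_n$, with $\nm{u_n}$, $c_n^2$, $c_n$, $c_{n+1}^2$ in place of $M$, $\varepsilon$, $c$, $\delta$. We obtain $p_{n+1},u_{n+1}$ satisfying (\ref{D}) and
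\[
\nm{p_{n+1}-p_n}<2c_n,\qquad\nm{u_{n+1}}\le\nm{u_n}+c_n,\qquad|u_{n+1}-u_n|\le2c_n\text{ on }K_n.
\]

The sequence $(p_n)$ converges to a point $x\in C$ with $\nm{x-p_1}\le4\theta$. The functionals $u_n$ are uniformly bounded and converge at each $a_k$, so they converge pointwise to a linear functional $v$. For each $n$, this functional has bound $\nm{u_n}+2c_n$, and $|v-u_n|\le4c_n$ on $K_n$. Hence
\[
v(a)\le\nm{u_n}+2c_n\le v(b_n)+7c_n\qquad(a\in B),
\]
and so $v$ is normable. Letting $n\to\infty$ in (\ref{D}), we see that $v$ supports $C$ at $x$. The three estimates in the statement now follow from (\ref{E}).

If LPO holds, we carry out the same construction with $K_n=B$ for all $n\ge0$.
\end{proof}

\begin{corollary}
\label{support}Let $C$ be a closed, located, convex subset of a separable Banach space. If $\rho(z,C)>0$ and $\gamma>0$, then there exist $x\in C$ and a functional $v$ of norm $1$ that supports $C$ at $x$, such that
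\[
\rho(z,C)-\gamma<v(z-x)\le\nm{z-x}<\rho(z,C)+\gamma.
\]
Consequently, the support points of $C$ are dense in its boundary, and $C$ is the intersection of its supporting half-spaces.
\end{corollary}

\begin{proof}
Let $d=\rho(z,C)$ and $0<\eta<1$. By Proposition \ref{mazur}, the function $\rho(\cdot,C)$ has a subgradient $u$, with bound $1$, at some $z_0$ with $\nm{z_0-z}<\eta$. Thus $u(y-z_0)\le-\rho(z_0,C)$ for all $y\in C$. Choose $p\in C$ with $\nm{z_0-p}<\rho(z_0,C)+\eta^2/2$. Then
\[
u(y-p)\le\eta^2/2\quad(y\in C),\qquad u(z-p)\ge d-2\eta,\qquad d\le\nm{z-p}<d+3\eta.
\]
Apply Theorem \ref{main} with $c=r=\eta$ and $S=\{(z-p)/\nm{z-p}\}$. We obtain a normable $v_0$ that supports $C$ at a point $x$, with $\nm{v_0}<1+\eta$, $\nm{z-x}<d+4\eta$, and
\[
v_0(z-x)\ge d-2\eta-\eta(d+3\eta)-\eta(1+\eta).
\]
If $\eta$ was taken small enough, then $\nm{v_0}>0$, and $v=v_0/\nm{v_0}$ is as required.

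Every boundary point of $C$ is a limit of points $z$ that differ from each point of $C$. For such $z$, Bishop's lemma gives $\rho(z,C)>0$, so there is a support point within $2\rho(z,C)$ of $z$. This proves the density. Finally, if $z$ lies in every supporting half-space of $C$, then the first part rules out $\rho(z,C)>0$; so $\rho(z,C)=0$ and $z\in C$.
\end{proof}

The ball $B$ is closed, located and convex. So Theorem \ref{main} shows that a normable functional can be approximated by norm-attaining ones uniformly on any given totally bounded set. In particular, \emph{every finite-dimensional normed space is subreflexive}.

We also obtain a version of the Br\o ndsted--Rockafellar theorem \cite{BrRo}, which is the convex form of Ekeland's principle.

\begin{corollary}
\label{convexEVP}Let $f$ be a convex Lipschitz function on a separable Banach space $X$, and suppose that $f(p)\le f(y)+\varepsilon$ for all $y\in X$. Let $c,r$ be positive numbers with $\varepsilon<cr$, and let $S\subset B$ be totally bounded. Then $f$ has a subgradient $w$ at a point $x$, such that $\nm{x-p}<r$ and $|w|<c$ on $S$.
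\end{corollary}

\begin{proof}
Choose $c_0\in(0,c)$ with $\varepsilon<c_0r$, and then a Lipschitz constant $L$ for $f$ so large that $c_0<c(1-c_0/L)$. Give $X\times\R$ the norm $L\nm{y}+|\sigma|$. The epigraph $C$ of $f$ is closed and convex. It is also located, since the distance from $(y,\sigma)$ to $C$ is $\max\{f(y)-\sigma,0\}$.

Apply Theorem \ref{main} to the point $(p,f(p))$, the functional $(y,\sigma)\rightsquigarrow-\sigma$, the constants $c_0/L$ and $Lr$, and the set $\{(z/L,0):z\in S\}\cup\{(0,1)\}$. We obtain a functional $(y,\sigma)\rightsquigarrow w_0(y)-\lambda\sigma$ that supports $C$ at a point $(x,\tau)$, where $\nm{x-p}<r$, $\lambda>1-c_0/L$, and $|w_0|<c_0$ on $S$. For each $y$,
\[
w_0(y)-\lambda f(y)\le w_0(x)-\lambda\tau\le w_0(x)-\lambda f(x).
\]
So we can take $w=w_0/\lambda$.
\end{proof}

Thus, for any finite-dimensional subspace $E$ given in advance, we can arrange that the exact Ekeland inequality $f(x)\le f(y)+c\nm{y-x}$ holds for all $y\in x+E$. Theorem \ref{hilbert} will show that $E$ cannot be replaced by $X$.

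\section{Subreflexivity and LPO}

In the remaining proofs we construct equivalent norms $N$, and the norms and bounds of functionals are taken relative to $N$. We use the following observation three times. If $\nm{u}=1$, $v-u$ has bound $\varepsilon<1$, and $v$ attains its norm at $z$, then
\begin{equation}
v(z)=\nm{v}\ge1-\varepsilon,\qquad N(z)=1,\qquad u(z)\ge1-2\varepsilon. \label{obs}
\end{equation}

By relabelling coordinates, write the elements of $\ell^1$ as pairs $(y,x)$, where $y=(y_j)_{j\ge1}$ and $x=(x_{k,s})_{k,s\ge1}$. Let $x^k$ denote the row $(x_{k,s})_{s\ge1}$, and define
\begin{gather*}
\sigma(y)=\sum_{j}(1-2^{-j})|y_j|,\qquad\tau(y)=\sum_{j}2^{-j}|y_j|,\\
N_1(y,x)=\sigma(y)+\sum_{k}\max\left\{\Vert x^k\Vert_1,\ 2^{-k}\tau(y)\right\}.
\end{gather*}
Then $N_1$ is a sum of seminorms, and
\[
\max\left\{\nm{y}_1,\ \sigma(y)+\nm{x}_1\right\}\le N_1(y,x)\le\nm{y}_1+\nm{x}_1.
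\]
So $N_1$ is an equivalent norm on $\ell^1$.

\begin{theorem}
\label{lpo}The following are equivalent.

\begin{enumerate}
\item[\emph{(i)}] \emph{LPO}.
\item[\emph{(ii)}] Theorem \ref{main} holds with $S=B$.
\item[\emph{(iii)}] Every separable Banach space is subreflexive.
\item[\emph{(iv)}] The space $(\ell^1,N_1)$ is subreflexive.
\end{enumerate}
\end{theorem}

\begin{proof}
We have already proved that (i) implies (ii). To obtain (iii) from (ii), take $C=B$ and choose $p\in B$ with $u(p)$ close to $\nm{u}$. Clearly (iii) implies (iv).

Assume (iv), and let $(\alpha_{k,s})_{k,s\ge1}$ be a binary array with at most one $1$ in each row. Define
\[
u(y,x)=\sum_j(1-2^{-j})y_j+\frac12\sum_{k,s}\alpha_{k,s}x_{k,s}.
\]
Then $|u(y,x)|\le\sigma(y)+\frac12\nm{x}_1\le N_1(y,x)$. At the $j$th unit vector of the first component, $N_1$ equals $1$ and $u$ equals $1-2^{-j}$. So $u$ is normable, with norm $1$.

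Let $v$ attain its norm at $(y,x)$, where $v-u$ has bound $1/5$. By (\ref{obs}),
\[
\tfrac35\le u(y,x)\le\sigma(y)+\tfrac12.
\]
Hence $y_j\neq0$ for some $j$, and so $\tau(y)>0$.

Suppose that $\alpha_{k,s}=1$. The unit vectors $e_{k,i}$ of the second component satisfy $N_1(e_{k,i})=1$, so $v(e_{k,s})\ge3/10$, while $|v(e_{k,i})|\le1/5$ for $i\neq s$. Let $\nu=\max\{\Vert x^k\Vert_1,2^{-k}\tau(y)\}$. Replacing the row $x^k$ by $\nu e_{k,s}$ leaves $N_1$ unchanged, and so cannot increase $v$. Thus
\[
\nu\,v(e_{k,s})\le|x_{k,s}|\,v(e_{k,s})+\tfrac15\left(\nu-|x_{k,s}|\right).
\]
Since $v(e_{k,s})>1/5$, it follows that $|x_{k,s}|\ge\nu\ge2^{-k}\tau(y)$.

Now, given $k$, compute $s_0$ such that $|x_{k,s}|<2^{-k}\tau(y)$ for all $s>s_0$. Then $\alpha_{k,s}=0$ for all $s>s_0$. By inspecting the first $s_0$ terms, we decide whether the $k$th row contains a $1$. Hence LPO holds.
\end{proof}

If we let $\alpha_{k,s}=1$ exactly when the $k$th Turing machine halts at step $s$, then $u$ is a recursive functional of norm $1$. The proof shows that whenever a functional within $1/5$ of $u$ attains its norm at a point, that point computes the halting problem.

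The failure of subreflexivity is not peculiar to $\ell^1$. Recall from \cite{BR} that recursive constructive mathematics adopts \textsc{Church's thesis}: every sequence of natural numbers is recursive. Intuitionistic mathematics adopts the \textsc{weak continuity principle}: if for each binary sequence $\alpha$ there is an integer $M$ with $R(\alpha,M)$, then for each $\alpha$ there are $M$ and $k$ such that $R(\alpha',M)$ holds whenever $\alpha'$ agrees with $\alpha$ in its first $k$ terms. This principle contradicts LPO.

\begin{theorem}
\label{allspaces}Assume either Church's thesis or the weak continuity principle. Then no infinite-dimensional separable Banach space is subreflexive under every equivalent norm.
\end{theorem}

\begin{proof}
Suppose that $X$ is such a space, and let $(a_k)_{k\ge1}$ be dense in $X$. We first construct vectors $e_n$ and functionals $\xi_n$ for $n\ge0$. Let $E_0=\{0\}$. Given a finite-dimensional subspace $E_n$, use Riesz's lemma to find a unit vector whose distance from $E_n$ exceeds $1/2$. By Corollary \ref{support}, there is a functional $\xi_n$ of norm $1$ that vanishes on $E_n$, and a multiple $e_n$ of that unit vector, such that $\xi_n(e_n)=1$ and $\nm{e_n}\le2$. Adjoin $e_n$ to $E_n$, and then adjoin suitable vectors $a_k$ one at a time, to obtain a finite-dimensional $E_{n+1}$ with $\rho(a_k,E_{n+1})<2^{-n}$ for all $k\le n$.

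Then $\xi_n(x)\to0$ for each $x\in X$. For $n\ge1$, replace $e_n$ by $e_n-\xi_0(e_n)e_0$. We now have $\nm{e_0}\le2$, $\xi_0(e_0)=1$, and, for $n\ge1$,
\[
\nm{e_n}\le6,\qquad\xi_0(e_n)=0,\qquad\xi_n(e_n)=1,\qquad\xi_n(e_k)=0\quad(k<n).
\]

Let $(\alpha_k)_{k\ge1}$ and $(\beta_m)_{m\ge1}$ be binary sequences, each with at most one $1$. We prove the following.

\begin{quote}
$(\ast)$ There exists $M$ such that if $\beta_m=1$ for some $m>M$, then either $\alpha_k=1$ for some $k$, or $\alpha_k=0$ for all $k$.
\end{quote}

\noindent Define
\begin{gather*}
\Lambda(x)=\frac1{12}\sum_m2^{-m}\beta_m|\xi_0(x)-\xi_m(x)|,\qquad\psi(x)=\sum_{m,k}\beta_m\alpha_k\xi_{m+k}(x),\\
N(x)=\max\left\{|\xi_0(x)|,\ |\xi_0(x)-\psi(x)|+\Lambda(x)\right\}+\tfrac14\max\left\{|\xi_0(x)|,\ \tfrac18\nm{x}\right\}.
\end{gather*}
The series for $\psi$ converges, because at most one of its coefficients is nonzero and $\xi_n(x)\to0$. The function $N$ is an equivalent norm, relative to which $u\equiv\frac54\xi_0$ has bound $1$. If $\beta_m=0$ for all $m\le j$, then $N(e_0)\le u(e_0)+2^{-j}$; and if $\beta_m=1$, then $N(e_0+e_m)=u(e_0+e_m)=5/4$. So $u$ is normable, with norm $1$.

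Let $v$ attain its norm at $z$, where $v-u$ has bound $1/10$. By (\ref{obs}), $\nm{v}\ge9/10$ and $\xi_0(z)>1/2$. Choose $M$ such that $|\xi_n(z)|<1/2$ for all $n>M$. Suppose that $\beta_m=1$ for some $m>M$. Then $\Lambda(z)>0$, so there exists $J$ such that $|\xi_n(z)|<\Lambda(z)$ for all $n>J$.

Assume that $\alpha_k=1$ for some $k>J$, and put $n=m+k$. Then $\psi=\xi_n$, and
\[
\xi_0(z)-\psi(z)>0,\qquad\xi_0(z)-\psi(z)+\Lambda(z)>\xi_0(z).
\]
Since $\Lambda(e_n)\le1/4$, for small $h>0$ we have
\[
N(z+he_n)\le1-h+\tfrac14h+\tfrac3{16}h\le1-\tfrac12h.
\]
Also $u(e_n)=0$ and $N(e_n)<2$, so $|v(e_n)|\le1/5$. Therefore
\[
\nm{v}-\tfrac15h\le v(z+he_n)\le\nm{v}\left(1-\tfrac12h\right),
\]
and $\nm{v}\le2/5$, a contradiction. Hence $\alpha_k=0$ for all $k>J$, and $(\ast)$ follows.

Under the weak continuity principle, a single $M$ serves in $(\ast)$ for all pairs $\alpha,\beta$ that begin with sufficiently many zeros. Taking $\beta$ with its $1$ in a sufficiently late position, we derive LPO, which is absurd.

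Under Church's thesis, let $\alpha$ and $\beta$ record the halting times of the $i$th and $j$th Turing machines. By countable choice, there is a total recursive function $M(i,j)$ that serves in $(\ast)$. For each $i$, the recursion theorem supplies $j$ such that the $j$th machine halts, but only after more than $M(i,j)$ steps. So for each $i$, either the $i$th machine halts or it does not. By countable choice and Church's thesis, the halting problem is then recursively decidable, which is again absurd.
\end{proof}

\section{A Recursive Counterexample in Hilbert Space}

Theorem \ref{allspaces} excludes a uniform method, but it does not exhibit a single norm and functional for which subreflexivity fails. In this section, reasoning classically, we exhibit them in Hilbert space.

A Lipschitz function on $\ell^2$ is \textsc{recursive} if its values at the finitely supported rational vectors are uniformly recursive real numbers. An oracle \textsc{computes} $x\in\ell^2$ if it computes a sequence of such vectors whose $n$th term is within $2^{-n}$ of $x$. We call $x$ \textsc{high} if every oracle that computes $x$ also computes a function that eventually dominates each total recursive function.\footnote{The name comes from Martin's theorem \cite{Mar} that an oracle computes such a function if and only if its jump computes $\emptyset''$.} A high point is certainly not recursive. We use the same terms for finite products of copies of $\R$ and $\ell^2$. We write $e_n$ for the $n$th unit vector of $\ell^2$, and $P_n$ for the projection on the first $n$ coordinates.

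The functional used in Theorem \ref{lpo} can have infinitely many coordinates equal to $1/2$, which is impossible in $\ell^2$. Here we allow each partial recursive function to add small coordinates to a functional, one at a time, and we stop the process when the functional becomes large.

Let $(\varphi_i)_{i\ge1}$ be a standard enumeration of the partial recursive functions on the positive integers. Partition the positive integers into the sets $I_i=\{2^{i-1}(2s-1):s\ge1\}$, and put
\[
\kappa_t=2^{-i}\quad(t\in I_i),\qquad\delta_t=8^{-t}.
\]
Generate a set $J$ as follows. The least element of each $I_i$ belongs to $J$. If $t\in J\cap I_i$, let $t^+$ be the least $n\in I_i$ such that $n>t$ and the computations of $\varphi_i(1),\dots,\varphi_i(t)$ all halt in fewer than $n$ steps, with values less than $n$. If there is such an $n$, put it in $J$; otherwise, $t^+$ is undefined.

The set $J$, the set $J^+$ of all numbers $t^+$, and the relation $n=t^+$ are decidable. If $\varphi_i$ is total, then $t^+$ is defined for every $t\in J\cap I_i$.

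Let $\chi(r)=\min\{1,\max\{2-r,0\}\}$. Let $A$ be the set of real sequences $m=(m_n)_{n\ge1}$ that vanish off $J^+$ and satisfy
\[
0\le m_{t^+}\le\kappa_t\,\chi(\nm{P_tm})\quad\text{whenever }t^+\text{ is defined}.
\]
Let $Q$ be the closed convex set of all $m\in\ell^2$ that vanish off $J^+$ and satisfy $0\le m_n\le\kappa_n$ for all $n$.

\begin{proposition}
\label{bounded}Each $m\in A$ belongs to $\ell^2$ and satisfies $\nm{m}\le3$. Moreover, $Q\cap B\subset A\subset Q$, where $B$ is the unit ball of $\ell^2$.
\end{proposition}

\begin{proof}
Given $m\in A$ and $n\ge1$, let $j$ be the greatest integer in $[0,n]$ such that $\nm{P_jm}<2$. If $j<t^+\le n$ and $m_{t^+}\neq0$, then $\nm{P_tm}<2$, and so $t\le j<t^+$. Each set $J\cap I_i$ contains at most one such $t$. Hence $\nm{P_nm}^2<4+\sum_i4^{-i}<9$. The inclusions follow, since $\chi\le1$ and $\chi=1$ on $[0,1]$.
\end{proof}

For $t\in J$ and $m\in\ell^2$, define
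\[
T_t(m)=
\begin{cases}
\delta_t\max\left\{\kappa_t-m_{t^+},\ \kappa_t\nm{P_tm}\right\}&\text{if }t^+\text{ is defined},\\
\delta_t\kappa_t\nm{P_tm}&\text{otherwise},
\end{cases}
\]
and let $\Psi=\sum_{t\in J}T_t$. Each $T_t$ is convex, with Lipschitz constant $\delta_t$, and $0\le T_t\le2\delta_t$ on $A$. So $\Psi$ is convex and continuous, and $0\le\Psi\le1$ on $A$. Now put
\[
F(x,\lambda)=\sup_{m\in A}\left\{\ip{m}{x}+\lambda(1-\Psi(m))\right\}\qquad(x\in\ell^2,\ \lambda\ge0).
\]
This function is sublinear and Lipschitz, and is nondecreasing in $\lambda$. Since $0\in A$,
\begin{equation}
0\le F(x,\lambda)\le3\nm{x}+\lambda. \label{Fbound}
\end{equation}
We cannot decide which clause in the definition of $T_t$ applies, but this does not prevent us from computing $F$.

\begin{proposition}
\label{recursive}The function $F$ is recursive.
\end{proposition}

\begin{proof}
Suppose that $x=P_nx$. For $t\in J$ with $t\le n$, let $T_t^n=T_t$ if $t^+$ is defined and $t^+\le n$, and let $T^n_t(m)=\delta_t\kappa_t\nm{P_tm}$ otherwise. Let $\Psi_n$ be the sum of these functions $T_t^n$, and put
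\[
F_n(x,\lambda)=\sup_{m\in P_nA}\left\{\ip{m}{x}+\lambda(1-\Psi_n(m))\right\}.
\]
Choosing coordinates in succession, we see that $P_nA$ is the image of $[0,1]^n$ under a Lipschitz mapping that is recursive uniformly in $n$. The same uniformity holds for $\Psi_n$. So we can compute $F_n(x,\lambda)$ from $n$ and rational $x,\lambda$.

Since $\Psi_n(P_nm)\le\Psi(m)$, we have $F(x,\lambda)\le F_n(x,\lambda)$. Conversely, extend a given $m\in P_nA$ to $m'\in A$ by setting, inductively,
\[
m'_{t^+}=\kappa_t\,\chi(\nm{P_tm'})\qquad\text{whenever }t^+>n.
\]
Since $1-\chi(r)\le r$ for $r\ge0$, each such $t$ satisfies $T_t(m')=\delta_t\kappa_t\nm{P_tm'}$. Thus $T_t(m')=T_t^n(m)$ for all $t\in J$ with $t\le n$, and so
\[
\Psi(m')\le\Psi_n(m)+\sum_{t>n}2\delta_t\le\Psi_n(m)+8^{-n}.
\]
As $\ip{m'}{x}=\ip{m}{x}$, we conclude that $0\le F_n(x,\lambda)-F(x,\lambda)\le8^{-n}\lambda$.
\end{proof}

\begin{proposition}
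\label{high}Let $x\in\ell^2$ and $\lambda>0$, and suppose that
\[
F(x,\lambda)\le F(x',\lambda)+\tfrac13\nm{x'-x}
\]
for all $x'$ in some neighbourhood of $x$. Then $x$ is high.
\end{proposition}

\begin{proof}
By the sum rule for subgradients of continuous convex functions, there exists $m\in\ell^2$ such that $\nm{m}\le1/3$ and $F(x',\lambda)\ge F(x,\lambda)+\ip{m}{x'-x}$ for all $x'\in\ell^2$.

Let $\Theta$ equal $\lambda\Psi$ on $Q$ and $+\infty$ elsewhere. Then $\Theta$ is proper, convex and lower semicontinuous. Since $A\subset Q$, its conjugate function satisfies
\[
\Theta^{\ast}(x')\ge F(x',\lambda)-\lambda\ge F(x,\lambda)-\lambda+\ip{m}{x'-x}.
\]
By the Fenchel--Moreau theorem,
\[
\Theta(m)=\sup_{x'}\left\{\ip{m}{x'}-\Theta^{\ast}(x')\right\}\le\ip{m}{x}-F(x,\lambda)+\lambda.
\]
So $m\in Q$, and
\begin{equation}
\ip{m'}{x}-\lambda\Psi(m')\le\ip{m}{x}-\lambda\Psi(m)\qquad(m'\in A). \label{max}
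\end{equation}

Let $\varphi_i$ be total, and write $\kappa=2^{-i}$. Since $m\in\ell^2$, we have $m_{t^+}<\kappa/2$ for all sufficiently large $t\in J\cap I_i$. Fix such a $t$, and put $n=t^+$. For small $h>0$, the vector $m'=m+he_n$ belongs to $Q\cap B$ and therefore to $A$. Also
\[
\kappa-m_n>\kappa/2>\kappa\nm{P_tm}=\kappa\nm{P_tm'},
\]
so $T_t(m')=T_t(m)-\delta_th$ when $h$ is small. The only other terms $T_j$ that depend on the $n$th coordinate have $j\ge n>t$, and together they increase by at most $h\sum_{j>t}\delta_j=h\delta_t/7$. Hence (\ref{max}) gives $x_n\le-\frac67\lambda\delta_t$. We have shown that
\begin{equation}
|x_{t^+}|>\tfrac12\lambda\delta_t\quad\text{for all sufficiently large }t\in J\cap I_i. \label{tail}
\end{equation}

Any oracle that computes $x$ will, with the aid of a positive rational lower bound for $\lambda$, compute an increasing function $\mu$ such that $|x_n|<\frac12\lambda\delta_t$ whenever $n\ge\mu(t)$. Note that $\mu$ does not depend on $i$. By (\ref{tail}), $t^+<\mu(t)$ for all large $t\in J\cap I_i$. Given a large integer $j$, choose $t\in J\cap I_i$ with $t\le j<t^+$. Then
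\[
\varphi_i(j)<(t^{+})^{+}<\mu(t^+)\le\mu(\mu(t))\le\mu(\mu(j)).
\]
Thus $\mu\circ\mu$ eventually dominates every total recursive function.
\end{proof}

It remains to make the infimum, and the norm of the functional, recursive. For this we let $\lambda$ depend on a second variable.

\begin{theorem}
\label{hilbert}Let $H$ be the Hilbert space $\ell^2\times\ell^2$.

\begin{enumerate}
\item[\emph{(i)}] There is a recursive, convex, Lipschitz function $f$ on $H$, with infimum $0$, such that every point $w$ that satisfies
\[
f(w)\le f(w')+\tfrac13\nm{w'-w}\qquad(w'\in H)
\]
is high.

\item[\emph{(ii)}] There is a recursive equivalent norm $N$ on the Hilbert space $\R\times H$, relative to which the functional $u(r,w)=\frac{21}{20}r$ has norm $1$, with the following property. If $v$ is any functional, recursive or not, with $\nm{v-u}\le1/100$, then every point at which $v$ attains its norm is high.
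\end{enumerate}
\end{theorem}

\begin{proof}
We use a vector of the familiar Specker type. Let $(k_n)_{n\ge1}$ be a one-one recursive enumeration of the halting set, regarded as a set of positive integers, and let $a=(2^{-k_n})_{n\ge1}$. Then $\nm{a}\le1$. An oracle that computes a positive multiple of $a$ can find, for each $k$, an index beyond which $2^{-k_n}<2^{-k}$. So it decides the halting problem, and hence computes a function that eventually dominates each total recursive function.

Define a recursive seminorm on $\R\times\ell^2$ by
\[
\Lambda(r,y)=\sum_n2^{-n}|y_n-ra_n|.
\]
Then $\Lambda(r,y)\le|r|+\nm{y}$ and $\Lambda(1,P_na)\le2^{-n}$. If $r>0$ and $\Lambda(r,y)=0$, then $y=ra$, and so $y$ is high.

To prove (i), let $f(y,x)=F(x,\Lambda(1,y))$. This function is Lipschitz, and it is recursive by Proposition \ref{recursive}. It is convex because $F$ is convex and nondecreasing in $\lambda$. By (\ref{Fbound}), $f\ge0$ and $f(P_na,0)\le2^{-n}$. Let $w=(y,x)$ satisfy the inequality in (i). If $\Lambda(1,y)=0$, then $y$ is high; if $\Lambda(1,y)>0$, then $x$ is high, by Proposition \ref{high}. In either case $w$ is high.

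To prove (ii), for $z=(r,w)$ with $w=(y,x)$ define
\begin{align*}
q(z)&=r+\tfrac15F(x,\Lambda(r,y)),\\
N(z)&=\max\{q(z),q(-z)\}+\tfrac1{20}\max\{|r|,\nm{w}\}.
\end{align*}
The function $q$ is recursive and sublinear, and $q(z)\ge r$. So the first term of $N$ is a continuous seminorm that is at least $|r|$. Hence $N$ is a recursive equivalent norm, and $|u|\le N$. Since $N(1,P_na,0)\le\frac{21}{20}+2^{-n}$, we have $\nm{u}=1$.

Let $\nm{v-u}\le1/100$, and let $v$ attain its norm at $z=(r,y,x)$. By (\ref{obs}), $N(z)=1$ and $14/15\le r\le1$. Since $r+\frac1{20}\nm{w}\le N(z)$, we also have $\nm{w}\le4/3$. Put $\lambda=\Lambda(r,y)$. If $\lambda=0$, then $y$ is high; so we may assume that $\lambda>0$. By (\ref{Fbound}),
\[
q(-z)\le-r+\tfrac15\left(3\nm{x}+r+\nm{y}\right)\le\tfrac13<r\le q(z).
\]
It follows that for $z'=(r,y,x')$, with $x'$ close to $x$,
\[
N(z')-1\le\tfrac15\left(F(x',\lambda)-F(x,\lambda)\right)+\tfrac1{20}\nm{x'-x}.
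\]
On the other hand, $u(z'-z)=0$, and $N(z'-z)\le\nm{x'-x}$ by (\ref{Fbound}). So
\[
\nm{v}\left(N(z')-1\right)\ge v(z'-z)\ge-\tfrac1{100}\nm{x'-x}.
\]
Since $\nm{v}\ge99/100$, the last two displays give
\[
F(x,\lambda)\le F(x',\lambda)+5\left(\tfrac1{20}+\tfrac1{99}\right)\nm{x'-x}\le F(x',\lambda)+\tfrac13\nm{x'-x}.
\]
By Proposition \ref{high}, $x$ is high, and therefore so is $z$.
\end{proof}

We do not know whether a single recursive counterexample of this kind can be found, by renorming, in every infinite-dimensional recursive Banach space.

\end{document}
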